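# Offline Charging of Electric Vehicles with Rate Limits: P-Completeness and Tight Gaps for Candidate Interval Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Bi and Zhang proposed to compute the optimal offline schedule of $N$ plug-in electric vehicles (PEVs) by searching a short list of interval sets, built from time windows and load intensities. A four-PEV instance shows that this list can miss the optimum. In this paper, we study how far the approach can be repaired. For exact optimization, we prove that deciding whether the optimal peak rate exceeds a given value is P-complete. We also prove, with no complexity assumption, that polynomially many processors using real arithmetic and comparisons need $\Omega(N^{1/4})$ rounds to produce a polynomial-size list containing a set that determines the peak. Both results use rate limits and interval lengths of exponentially different sizes. For approximation, we consider lists that see the demands only through the intensities, and obtain bounds that are tight even for identical rate limits. The time windows determine the optimal quadratic cost within a factor of $4$, and no such list of size $\exp(N^{o(1)})$ guarantees a smaller constant. With $F$ sets, $N^2\le F\le 2^N$, the best factor for the peak is $\Theta(\min\{\sqrt{\log N},\ \log N/\log\log F\})$.

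## I. INTRODUCTION

### A. Background and Contributions

A charging station reduces its generation cost by flattening the total load of its PEVs. If the PEVs have no rate limits, the peak of the optimal load is found by inspecting at most $N^2$ time windows [2]. With rate limits, the most congested times may form a disconnected set. Tang, Bi and Zhang [1] proposed to keep the search polynomial by sorting the intervals of each window by an *intensity* and testing the sets of highest intensity. Their Theorem 2 states that the resulting offline algorithm is always optimal.

That statement fails on an instance with four PEVs. It is natural to ask whether a better intensity or a longer list would restore it, and how much is lost otherwise. We obtain the following answers.

1. Deciding whether the optimal peak exceeds a given value is P-complete (Theorem 1). Hence no list computable in NC always determines the peak, unless NC = P.
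2. For parallel procedures that use real arithmetic and comparisons, as the list of [1] does, the obstruction is unconditional. Polynomially many processors and candidates require $\Omega(N^{1/4})$ rounds (Theorem 2).
3. The time windows underestimate the optimal cost by a factor of at most $4$. This is best possible for lists of size $\exp(N^{o(1)})$ that see the demands only through the intensities (Theorem 3).
4. For lists of the same kind with $F$ sets, $N^2\le F\le2^N$, the best factor for the peak is $\Theta(\min\{\sqrt{\log N},\log N/\log\log F\})$ (Theorem 4). Thus even $2^{2^{\sqrt{\log N}}}$ sets improve on the plain windows by only a constant factor.

The first two results concern exact optimization and use numbers of exponentially different sizes. The lower bounds in the last two use identical rate limits, but need very large fleets. All four concern the general offline problem, and not the common-arrival subproblem that the online algorithm ORCHARD of [1] solves at each event.

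### B. Related Work

Horn [3] reduced preemptive deadline scheduling to maximum flow. Chen, Megow and Schewior [4] expressed the optimal number of machines as a maximum over unions of intervals, and Lemma 1 below is the charging version of this known fact. Winschermann et al. [5] gave an exact flow-based charging algorithm. They also proved that the online algorithm Optimal Available is $4$-competitive for quadratic cost under rate limits. Exact descriptions of the feasible total loads use exponentially many inequalities [6], [7], and approximate descriptions have been compared numerically [8]. We know of no earlier tight bounds on the cost and peak gaps studied here.

Maximum flow is P-complete in general networks [9], [10]. Carstensen [11] constructed networks with exponentially many parametric minimum cuts, and Mulmuley [12] turned such examples into parallel lower bounds. These results do not cover charging networks, in which each PEV reaches consecutive intervals and each capacity is a rate limit times an interval length. We borrow geometric scaling from [9] and the counting method from [12]. The embedding into charging instances is our contribution.

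The upper bound of $4$ adapts the primal-dual analysis of greedy water-filling [13]. Our observation is that only window constraints are needed. The matching lower bound uses the extremal profile of Hardy's inequality, familiar from speed scaling [2], and hides it from the list by sampling.

Section II sets up the model. Section III proves the lower bounds for exact optimization, and Section IV determines the approximation gaps. Section V gives the four-PEV example, and Section VI concludes.

## II. OFFLINE PEV CHARGING AND CANDIDATE LISTS

### A. Problem Formulation

PEV $i$ parks during $I_i=[t_i^{(s)},t_i^{(e)}]$. It has rate limit $U_i>0$ and demand $0<D_i\le U_i|I_i|$, where $|\cdot|$ denotes length. Its *laxity* is $\ell_i=|I_i|-D_i/U_i$. The horizon $[0,T]$ runs from the first arrival to the last departure.

A feasible schedule delivers $D_i$ during $I_i$ at rates in $[0,U_i]$. If its total rate is $s_t$, its cost is
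$$\int_0^T(as_t+bs_t^2)\,dt,\tag{1}$$
where $a\ge0$ and $b>0$ are fixed. Let $\Psi^*$ be the optimal cost and $s^*$ the peak total rate of an optimal schedule.

The arrivals and departures cut the horizon into fewer than $2N$ *intervals*, of lengths $\delta_k$. An *interval set* is a nonempty union of intervals. A *segment* may have arbitrary endpoints, and a *time window* is a segment from an arrival to a later departure. We write $f(S)=\int_S f$ for a rate profile $f$, and $\log$ has base $2$.

### B. Model Transformation

For a set of times $S$, define
$$W_i(S)=U_i\big(|S\cap I_i|-\ell_i\big)^+,\qquad W(S)=\sum_iW_i(S),\qquad \sigma(S)=\frac{W(S)}{|S|}.$$
Here $W_i(S)=(D_i-U_i|I_i\setminus S|)^+$ is the energy that PEV $i$ is forced to receive in $S$. Every feasible schedule therefore satisfies
$$s(S)\ge W(S).\tag{2}$$

**Lemma 1.** *The peak $s^*$ is the maximum of $\sigma(S)$ over interval sets. No feasible schedule has a smaller peak.*

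*Proof:* By (2), every feasible peak is at least every $\sigma(S)$. By convexity, some optimal schedule is constant on each interval. Let $S$ be the set on which it attains its peak. A PEV that charges in $S$ must charge at full rate throughout $I_i\setminus S$, since otherwise moving a little energy would reduce (1). Hence $W(S)=s^*|S|$. ∎

We call an interval set *critical* if $\sigma(S)=s^*$. A *list rule* assigns to each instance a nonempty family $\mathcal L$ of interval sets. It is *intensity-based* if $\mathcal L$ depends only on the parking periods, the rate limits and the intensities
$$\rho_k=\sum_{i\text{ parked in interval }k}\min\{U_i,\ D_i/\delta_k\}.$$
The rule of [1] lists, for each time window and each $j$, the $j$ intervals of highest intensity in that window. With fixed tie-breaking it is intensity-based, and it has at most $2N^3$ sets.

The peak estimate of a list is $\sigma(\mathcal L)=\max_{S\in\mathcal L}\sigma(S)$. A profile $r\ge0$, constant on each interval, is *$\mathcal L$-feasible* if
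$$r([0,T])=\sum_iD_i,\qquad r(S)\ge W(S)\quad\text{for all }S\in\mathcal L.\tag{3}$$
Let $\Psi(\mathcal L)$ be the least cost (1) of such a profile. By (2), $\sigma(\mathcal L)\le s^*$ and $\Psi(\mathcal L)\le\Psi^*$.

## III. LOWER BOUNDS FOR EXACT OPTIMIZATION

In this section, the list may depend on all the data, including the demands.

### A. Charging Instances That Compute

Fix $\gamma\in(0,1]$. Take consecutive intervals $0,\dots,n$ of lengths $\delta_k=(\gamma/4)^k$, so that
$$\sum_{l>k}\delta_l\le\gamma\delta_k/2.\tag{4}$$
We use two kinds of PEV.

- Each interval $k$ has a *local* PEV, parked only there, with rate limit $1$ and demand $(1-c_k)\delta_k$. We require $c_0=0$ and $\gamma\le c_k<1$ for $k\ge1$.
- A *link* $(j,l,U)$, with $j<l$, parks in intervals $j,\dots,l$ and has rate limit $U$ and laxity $\delta_j$. The rate limits of all links must sum to at most $1$.

Let $y\in\{0,1\}^{n+1}$ be the indicator of an interval set $S$. By (4), the forced energy of a link is
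$$U\Big(\sum_{k=j}^l\delta_ky_k-\delta_j\Big)^+=Uy_j\sum_{k=j+1}^l\delta_ky_k.$$
Summing over all PEVs gives
$$W(S)-|S|=\sum_{k=0}^n\delta_ky_kh_k(y),\qquad h_k(y)=\sum_{(j,l,U):\ j<k\le l}Uy_j-c_k.\tag{5}$$
The function $h_k$ is nondecreasing, is at most $1$, and depends only on $y_0,\dots,y_{k-1}$.

**Lemma 2.** *Let $\xi\in\{0,1\}^{n+1}$ with $\xi_0=1$. Suppose that $h_k(\xi)\ge0$ whenever $\xi_k=1$, and $h_k(\xi)\le-\gamma$ whenever $\xi_k=0$.*

1. *We have $s^*>1$ if and only if $h_k(\xi)>0$ for some $k$.*
2. *If $h_k(\xi)\ge\gamma$ whenever $k\ge1$ and $\xi_k=1$, then $\xi$ is the indicator of the only critical set.*

*Proof:* Interval $0$ alone has $\sigma=1$, so $\mu=s^*-1\ge0$. By Lemma 1 and (5),
$$G(y)=\sum_k\delta_ky_k\big(h_k(y)-\mu\big)\le0$$
for every $y$, with equality for critical sets. Let $y$ be critical.

No index has both $y_k=1$ and $h_k(y)\le-\gamma$. Otherwise, by (4), deleting interval $k$ and all later ones would increase $G$ by at least $\gamma\delta_k/2$. The first index with $y_k=1$ has $h_k(y)=-c_k$, so this index is $0$. Induction on $k$ and monotonicity of $h_k$ now give $y\le\xi$.

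If every $h_k(\xi)\le0$, then $0=G(y)\le-\mu$, so $s^*=1$. If some $h_k(\xi)>0$, then (5) is positive at $\xi$, so $s^*>1$. This proves part 1.

For part 2, (4) gives $0=G(y)\le-\mu+\gamma/2$. If $y\ne\xi$, then
$$G(\xi)-G(y)\ge\sum_{k:\ \xi_k>y_k}\delta_k\big(h_k(\xi)-\mu\big)>0,$$
which is impossible. ∎

### B. P-Completeness

**Theorem 1.** *For instances with rational data given in binary, deciding whether $s^*>1$ is P-complete under logspace reductions.*

*Proof:* By Lemma 1, $s^*\le1$ exactly when all demands can be served with total rate at most $1$. This is a maximum-flow problem [3], [5], so the question is in P.

For hardness, we reduce from the P-complete problem of evaluating a topologically ordered circuit of two-input NAND gates on constant inputs [14].

*Step 1: Intervals.* Each signal occupies a *pair* of adjacent intervals, whose bits $\xi_k$ are the signal and its complement. Intervals $0$ and $1$ form a pair holding the constants $1$ and $0$. Interval $1$ has no inputs and has threshold $\theta_1=1$. For each gate, with inputs $u$ and $v$, append three intervals.

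| Interval | Bit $\xi_k$ | Inputs | Threshold $\theta_k$ |
|---|---|---|---|
| first | $u\wedge\bar v$ | $u,\ \bar v$ | $2$ |
| second | $\neg(u\wedge v)$ | $\bar u$, first interval | $1$ |
| third | $u\wedge v$ | $u,\ v$ | $2$ |

The second and third intervals form the pair of the gate. In every row, the input sum equals $\theta_k$ if $\xi_k=1$, and is at most $\theta_k-1$ otherwise.

Finally, append interval $n$, whose only input is the circuit output. Let $\xi_n$ be that output, $\theta_n=1/2$ and $\gamma=8^{-n}/2$.

*Step 2: Links.* For each input $j$ of interval $l$, add the *main* link $(j,l,8^{-l})$. If $j$ belongs to a pair $\{j,j'\}$ and $j'<l-1$, also add the *balancing* link $(j',l-1,8^{-l})$.

Consider a main link with $l>k$, together with its balancing link. Their contribution to $h_k(\xi)$ is

- $8^{-l}$, if the pair of $j$ lies entirely before $k$;
- $8^{-l}\xi_{k-1}$, if that pair is $\{k-1,k\}$;
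- zero otherwise.

The last case includes unpaired $j$, for which $l=j+1$.

Let $C_k$ be the sum of the contributions of the first type. It does not depend on the signal values. Set $c_k=\theta_k8^{-k}+C_k$ for $k\ge1$. The rate limits of the links sum to at most $4\sum_{l\ge2}8^{-l}=1/14$, and $\gamma\le c_k<1$, as required.

*Step 3: Verification.* Contributions of the second type vanish when $\xi_k=1$, because then $\xi_{k-1}=0$. They always sum to at most $2\sum_{l>k}8^{-l}<8^{-k}/2$. Thus, for $k<n$, we have $h_k(\xi)=0$ if $\xi_k=1$, and $h_k(\xi)\le-\gamma$ otherwise. Also, $h_n(\xi)$ equals $\gamma$ if the output is $1$, and $-\gamma$ if it is $0$.

By Lemma 2, $s^*>1$ exactly when the output is $1$. Each number in the instance is a signed sum of polynomially many powers of two with exponents of size $O(n^2)$, so the instance can be written in logarithmic space. ∎

The values $\sigma(S)$ of a given list can be evaluated in parallel. Hence a list rule in NC that always includes a critical set would imply NC = P.

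### C. An Unconditional Lower Bound

An *arithmetic procedure* has $p$ processors and runs for $R$ rounds. In a round, each processor applies one of $+,-,\times,\div$ to two stored real numbers, or tests the sign of one. Stored numbers are input data, constants and earlier results. The choice of operations and the final list may depend arbitrarily on the outcomes of earlier tests. The list of [1] is produced in this model with $R=O(\log N)$ and polynomial $p$.

**Theorem 2.** *Let $N=d^2+3d+1$ for an integer $d\ge1$. Suppose that, on every instance with $N$ PEVs, an arithmetic procedure outputs at most $F$ interval sets, one of which is critical. Then*
$$R(R+3+\log p)+\log F\ \ge\ d\ >\ \sqrt N-2.$$

*Proof:* *Step 1: A line of demand vectors with $2^d$ critical sets.* Put $w_j=2^{d+1-j}$, $\beta=2^{d+3}$, $n=2d$ and $\gamma=\beta^{-n}/2$. For $1\le j\le d$ and $1\le i<j$, use the links
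$$(0,\,2j,\,w_j\beta^{-2j}),\qquad(2i-1,\,2j,\,w_i\beta^{-2j}),$$
$$(0,\,2j-1,\,w_j\beta^{1-2j}),\qquad(2i,\,2j-1,\,w_i\beta^{1-2j}).$$
For $\lambda\in[1,2^{d+1}-1]$, set
$$c_{2j}=\lambda\beta^{-2j},\qquad c_{2j-1}=(2^{d+1}-\lambda)\beta^{1-2j}.$$
There are $2d+1$ local PEVs and $d(d+1)$ links. Only the local demands vary, and they are affine in $\lambda$. The links that end after interval $k$ have total rate limit at most $2^{d+1}\beta^{-k}/(\beta-1)\le\beta^{-k}/2$. The requirements of Section III-A therefore hold.

Given $u\in\{0,1\}^d$, take $\lambda=1+\sum_ju_jw_j$, so that $2^{d+1}-\lambda=1+\sum_j(1-u_j)w_j$. Let $\xi_0=1$, $\xi_{2j-1}=u_j$ and $\xi_{2j}=1-u_j$. Up to an additional term in $[0,1/2]$, the value $\beta^{2j}h_{2j}(\xi)$ equals
$$w_j+\sum_{i<j}u_iw_i-\lambda=(1-u_j)w_j-1-\sum_{i>j}u_iw_i.$$
Since $\sum_{i>j}w_i=w_j-2$, this is at least $1$ if $u_j=0$ and at most $-1$ if $u_j=1$. The same calculation with complemented bits applies to $h_{2j-1}$. By Lemma 2, $\xi$ describes the only critical set. The $2^d$ choices of $u$ give different sets.

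*Step 2: Counting executions.* Fix the outcomes of all tests before some round. Every stored number is then a quotient of polynomials in $\lambda$ of degree at most $2^R$. The nonzero numerators and denominators tested in this round have at most $p2^{R+1}$ roots in total. These roots divide the line into at most $p2^{R+3}$ points and open segments, on each of which all outcomes are constant.

The procedure thus outputs at most $(p2^{R+3})^R$ different lists as $\lambda$ varies. By Step 1, $F(p2^{R+3})^R\ge2^d$. ∎

## IV. TIGHT APPROXIMATION GAPS

### A. Hiding the Congestion from a List

One construction gives the lower bounds for both the cost and the peak.

**Lemma 3.** *Let $H\ge1$ and $B\ge4$ be integers, let $T=B^H$, and let $0<\varepsilon\le\min\{1/2,1/H\}$. For $j<H$, let $\varphi_j$ be a multiple of $1/B$ with $1/(j+1)\le\varphi_j<1$. Put $\varphi_H=1$ and $\pi_j=\prod_{i<j}(1-\varphi_i)$. Suppose that an intensity-based rule lists at most $F$ sets on instances with at most $2T$ PEVs, and that*
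$$2\varepsilon^2B>(H+1)\ln F.\tag{6}$$
*Then there are an instance with at most $2T$ PEVs, all with $U_i=1$, and interval sets $[0,T]=A_1\supset\dots\supset A_H$ with $|A_j|=\pi_jT$, such that the following hold with $\chi=\sum_j\mathbf 1_{A_j}$ and $A_{H+1}=\emptyset$.*

1. *$W(A_j)\ge(1-\varepsilon/\pi_H)\,\chi(A_j)$ for every $j\le H$.*
2. *Some $\mathcal L$-feasible profile satisfies $r\le3+1/\varphi_j$ on $A_j\setminus A_{j+1}$ for every $j\le H$.*

*Proof:* *Step 1: The PEVs.* The horizon is the block of level $1$. Each block of level $j\le H$ is divided into $B$ equal children, so the blocks of level $H+1$ are unit intervals. One PEV parks in each block, and two *extra* PEVs with demand $T/2$ park in $[0,T]$. This gives at most $2T$ PEVs.

The PEV of the $k$th unit interval has demand $k/T$. Every other block $v$ will be either *heavy*, with demand $(1-\varepsilon)|v|\ge1$, or *light*, with demand $1$. For every such choice, $\rho_k=H+2+k/T$. The list $\mathcal L$ is therefore fixed before we choose.

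*Step 2: The heavy blocks.* The root is heavy. For a heavy block $v$ of level $j<H$, choose a union $Q_v$ of $\varphi_jB$ of its children such that
$$\frac{|S\cap Q_v|}{|Q_v|}\ge\frac{|S\cap v|}{|v|}-\varepsilon\qquad\text{for all }S\in\mathcal L.\tag{7}$$
To see that this is possible, recall Hoeffding's inequality [15, Theorems 1 and 4]. The mean of $m$ numbers sampled without replacement from a population in $[0,1]$ falls more than $\varepsilon$ below the population mean with probability at most $e^{-2m\varepsilon^2}$. So a random choice violates (7) with probability at most $Fe^{-2\varphi_jB\varepsilon^2}$, which is less than $1$ by (6).

The children outside $Q_v$ are heavy, and all blocks of level at most $H$ inside $Q_v$ are light. For a heavy block of level $H$, put $Q_v=v$. The sets $Q_v$ partition the horizon.

Let $A_j$ be the union of the heavy blocks of level $j$. Every heavy $v$ satisfies $|A_j\cap v|\ge|A_H\cap v|\ge\pi_H|v|$. Its PEV has laxity $\varepsilon|v|$, so its forced energy in $A_j$ is at least $(1-\varepsilon/\pi_H)|A_j\cap v|$. Summing over $v$ proves part 1.

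*Step 3: A profile that the list accepts.* Spread the demand of each heavy block $v$ uniformly over $Q_v$, ignoring its rate limit. The resulting profile $z$ equals $(1-\varepsilon)/\varphi_j$ on $A_j\setminus A_{j+1}$.

Let $W_{\rm h}$ be the forced energy of the heavy PEVs. Since $W_{\rm h}(S)\le H|S|$, inequality (7) gives, for $S\in\mathcal L$,
$$z(S)\ge(1-\varepsilon)W_{\rm h}(S)\ge W_{\rm h}(S)-|S|.$$

Charging each heavy PEV uniformly over its whole block is feasible and gives the profile $(1-\varepsilon)\chi$. This profile has the same integral as $z$. Moreover $z\le(1-\varepsilon)\chi+1$, because $1/\varphi_j\le j+1$. Comparing the two profiles on the complement of $S$ gives
$$z(S)\ge(1-\varepsilon)\chi(S)-(T-|S|)\ge W_{\rm h}(S)-(T-|S|).$$

The extra PEVs have forced energy $|S|-\min\{|S|,T-|S|\}$. Hence $z+1$ satisfies (3) for the heavy and extra PEVs together. Charge all remaining PEVs uniformly, which adds at most $\sum_{i\ge0}B^{-i}\le2$ to the rate. This proves part 2. ∎

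### B. Derivation of the Cost Gap

**Theorem 3.**

1. *If $\mathcal L$ contains all time windows, then $\Psi^*\le4\Psi(\mathcal L)$.*
2. *For every $\eta>0$ there is $\kappa>0$ such that every intensity-based rule with $O(\exp(N^\kappa))$ sets has instances of arbitrarily large cost, with all $U_i=1$, on which $\Psi^*\ge(4-\eta)\Psi(\mathcal L)$.*

*Proof:* *Step 1: A feasible schedule.* Number the PEVs in order of arrival and start from $f_0=0$. Give PEV $i$ the rate
$$x_i(t)=\min\{U_i,(\mu_i-f_{i-1}(t))^+\},\qquad t\in I_i,$$
where $\mu_i$ is chosen to deliver $D_i$. Put $f_i=f_{i-1}+x_i$ and $f=f_N$.

On $I_i$, the new profile is a nondecreasing function of the old one, so interior jumps keep their direction or vanish. The jump at $t_i^{(s)}$ can only increase, and the jump at $t_i^{(e)}$ can only decrease. By induction, $f_i$ jumps upward only at arrivals of PEVs $1,\dots,i$ and downward only at departures. Thus $f_i$ is nonincreasing on $I_i$, and for $\tau\ge0$ every component of $\{f>\tau\}$ is a time window.

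*Step 2: The upper bound.* The set $E_{i\tau}=\{t\in I_i:f_i(t)>\tau\}$ is empty or is a segment inside one component $J$ of $\{f>\tau\}$. If $x_i$ is positive somewhere in $E_{i\tau}$, then $\tau<\mu_i$, and so $x_i=U_i$ on $I_i\setminus E_{i\tau}$. In that case $x_i(E_{i\tau})=W_i(E_{i\tau})\le W_i(J)$.

For any $\mathcal L$-feasible $r$, summing over PEVs and components gives $\sum_ix_i(E_{i\tau})\le r(\{f>\tau\})$. Therefore
$$\int f^2=\sum_i\int(f_i^2-f_{i-1}^2)\le2\sum_i\int f_ix_i=2\int_0^\infty\sum_ix_i(E_{i\tau})\,d\tau\le2\int fr.$$
By Cauchy–Schwarz, $\int f^2\le4\int r^2$. Since also $\int f=\int r$, part 1 follows.

*Step 3: The lower bound.* For $H\ge2$, apply Lemma 3 with
$$\varphi_j=\frac2{j+2}\quad(j<H),\qquad\pi_j=\frac2{j(j+1)},\qquad\varepsilon=\frac{\pi_H}H.$$
Take $\kappa=1/(2H)$. Then $\ln F=O(\sqrt B)$, so (6) holds when $B$ is a sufficiently large multiple of $(H+1)!$.

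By (2) and part 1 of the lemma, every feasible schedule has
$$\int s\chi=\sum_js(A_j)\ge(1-1/H)\int\chi^2.$$
Cauchy–Schwarz now gives
$$\int s^2\ge(1-1/H)^2\,T\sum_{j=1}^H(2j-1)\pi_j=T\big(4\ln H-O(1)\big).$$

We have $|A_j\setminus A_{j+1}|=\varphi_j\pi_jT$ and $\sum_j\pi_j\le2$. The profile in part 2 of the lemma therefore has $\int r\le5T$ and
$$\int r^2\le21T+T\sum_{j=1}^H\frac{\pi_j}{\varphi_j}=T\big(\ln H+O(1)\big).$$
The $O(1)$ terms are absolute. For large $H$, the ratio of the costs exceeds $4-\eta$. ∎

Theorem 3 also limits online analysis. Without rate limits, the window constraints characterize feasibility, so a competitive analysis needs no other information about the offline load. With rate limits, an analysis that uses only these constraints bounds the online cost by $c\,\Psi(\mathcal L)$ plus a constant. The online cost is at least $\Psi^*$, so $c\ge4$ for every algorithm. The ratio $2.39$ stated in [1] thus cannot be derived from window constraints alone. This observation does not itself determine the ratio of ORCHARD.

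### C. Derivation of the Peak Gap

Let $\omega_c$ be the maximum of $\sigma$ over unions of at most $c$ time windows. We first show that arbitrary endpoints give nothing more.

**Lemma 4.** *Every union $J$ of at most $c$ segments satisfies $W(J)\le\omega_c|J|$.*

*Proof:* Suppose $W(J)-\omega_c|J|>0$. We may intersect $J$ with $[0,T]$. While a right endpoint moves without crossing a departure or another endpoint, each $|J\cap I_i|$ is convex in its position, and hence so is $W(J)-\omega_c|J|$. Without decreasing this quantity, we can move the endpoint until it reaches a departure, its segment vanishes, or two segments merge. The same holds for left endpoints and arrivals.

After finitely many moves, $J$ is empty or is a union of at most $c$ windows. In both cases the quantity is at most zero, a contradiction. ∎

**Lemma 5.** *We have $s^*\le(8\sqrt{\log 2N}+12)\,\omega_1$. For $c\ge3$, we also have $s^*\le2\lceil\log_{c-1}2N\rceil\,\omega_c$.*

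*Proof:* Let $S$ be critical and put $m_i=|S\cap I_i|$. Only PEVs with $m_i>\ell_i$ contribute to $W(S)$. For the first bound, put $g=\lceil\sqrt{\log2N}\,\rceil$ and divide these PEVs into two cases.

*Case 1: $m_i>2^{-g-1}|I_i|$.* For $j=0,\dots,g$, consider the class with $m_i/|I_i|\in(2^{-j-1},2^{-j}]$. Let $V$ be the union of its parking periods. A minimal subfamily covering $V$ covers each point at most twice, so $|V|\le2^{j+2}|S|$.

The components of $V$ are time windows, so the class has total demand at most $\omega_1|V|$. Uniform charging shows that $W_i(S)\le m_iD_i/|I_i|\le2^{-j}D_i$. Each of the $g+1$ classes thus contributes at most $4\omega_1|S|$.

*Case 2: $m_i\le2^{-g-1}|I_i|$.* Put PEV $i$ in class $j=\lfloor g^{-1}\log(|S|/m_i)\rfloor$, and let $L_j=2^{1-gj}|S|$. Then $2\ell_i<2m_i\le L_j\le|I_i|$.

A PEV of class $j$ that is parked at time $t$ has forced energy at least $U_iL_j/2$ in $[t-L_j,t+L_j]$. By Lemma 4, the rate limits of all such PEVs sum to at most $4\omega_1$.

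A PEV parked in an interval $k$ of $S$ has $m_i\ge\delta_k$, so at most $1+g^{-1}\log(|S|/\delta_k)$ classes occur there. Since $W_i(S)\le U_im_i$, this case contributes at most
$$4\omega_1\sum_{k\text{ in }S}\delta_k\Big(1+\frac1g\log\frac{|S|}{\delta_k}\Big)\le4\omega_1|S|\Big(1+\frac{\log2N}g\Big),$$
by concavity of the logarithm. Adding the two cases proves the first bound.

For the second bound, make the intervals, in order, the leaves of a tree of height at most $\lceil\log_{c-1}2N\rceil$, with an internal root and at most $c-1$ children per node. Identify each node with the segment it spans.

For an internal node $v$, let $J_v$ consist of the first $|S\cap v'|$ and the last $|S\cap v'|$ time units of each child $v'$. Then $J_v$ is a union of at most $c$ segments, and $|J_v|\le2|S\cap v|$.

Assign PEV $i$ to the lowest internal node $v$ containing $I_i$. Its parking period meets each child $v'$ in a prefix or a suffix, possibly empty. Hence
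$$|J_v\cap I_i\cap v'|\ge\min\{|I_i\cap v'|,|S\cap v'|\}\ge|S\cap I_i\cap v'|,$$
and so $W_i(J_v)\ge W_i(S)$. By Lemma 4, $W(S)\le\omega_c\sum_v|J_v|$. Each level of the tree contributes at most $2|S|$ to this sum. ∎

**Theorem 4.** *Let $N\ge8$, $N^2\le F\le2^N$ and*
$$M=\min\Big\{\sqrt{\log N},\ \frac{\log N}{\log\log F}\Big\}.$$
*On instances with at most $N$ PEVs, some intensity-based rule with at most $F$ sets guarantees $s^*\le O(M)\,\sigma(\mathcal L)$. Every such rule has an instance, with all $U_i=1$, on which $s^*\ge(M/60)\,\sigma(\mathcal L)$.*

*Proof:* For the upper bound, list all unions of at most $c=\lfloor\log F/(2\log N)\rfloor$ windows. There are at most $N^{2c}\le F$ of them. If $N$ is bounded or $\log\log F\le\sqrt{\log N}$, apply the first bound of Lemma 5. Otherwise $\log(c-1)\ge\frac12\log\log F$, and the second bound is $O(M)$.

For the lower bound, we may assume $M\ge3$. Apply Lemma 3 with
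$$H=\lfloor M/3\rfloor,\qquad\varphi_j=\tfrac12\quad(j<H),\qquad\varepsilon=2^{-H},\qquad B=8^H\lceil\ln F\rceil.$$
Condition (6) holds because $2^{H+1}>H+1$. The instance has at most $N$ PEVs because
$$\log2T\le1+3H^2+H\log\log F\le\log N.$$
Since $\varepsilon/\pi_H=1/2$, part 1 of the lemma gives $s^*\ge\sigma(A_H)\ge H/2\ge M/12$. Part 2 gives an $\mathcal L$-feasible profile bounded by $5$, so $\sigma(\mathcal L)\le5$. ∎

In particular, the peak computed in the first iteration of the algorithm of [1] is too small by a factor of $\Theta(\sqrt{\log N})$ in the worst case.

## V. NUMERICAL EXAMPLE

Consider four PEVs with $U_i=1$ whose triples $(t_i^{(s)},t_i^{(e)},D_i)$ are
$$(0,1,\tfrac12),\qquad(0,3,2),\qquad(1,4,1),\qquad(2,3,1).$$
There are four unit intervals, numbered $1$ to $4$, with intensities $\frac32,2,3,1$. Table I shows all candidates of [1]. We count each PEV's residual demand once, as the description of Step 1 in [1] intends.

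**TABLE I. Candidate sets and their total charging rates**

| $S$ | $\{1\}$ | $\{3\}$ | $\{2,3\}$ | $\{3,4\}$ | $\{1,2,3\}$ | $\{2,3,4\}$ | $\{1,2,3,4\}$ |
|---|---|---|---|---|---|---|---|
| $\sigma(S)$ | $1/2$ | $1$ | $1$ | $1/2$ | $7/6$ | $1$ | $9/8$ |

The algorithm fixes the total rate at $7/6$ on intervals $1,2,3$. However, $W(\{1,3\})=5/2>7/3$, so no feasible schedule has these rates. The true peak is $5/4$, attained by the profile $(5/4,1,5/4,1)$. This refutes Theorem 2 of [1] for the offline problem.

## VI. CONCLUSIONS

In this paper, we have bounded what a search over candidate interval sets can achieve under rate limits. With general data, the exact peak problem is P-complete, and short exact lists require polynomially many rounds on polynomially many arithmetic processors. Among intensity-based lists of size $\exp(N^{o(1)})$, the plain time windows already attain the best cost factor, $4$. For the peak, the trade-off between the size of such a list and its accuracy is determined up to a constant factor. Whether Theorems 1 and 2 extend to identical rate limits remains open.

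## REFERENCES

[1] W. Tang, S. Bi and Y. J. Zhang, "Online coordinated charging decision algorithm for electric vehicles without future information," arXiv:1310.3580, Oct. 2013.

[2] F. Yao, A. Demers and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995, pp. 374–382.

[3] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, pp. 177–185, 1974.

[4] L. Chen, N. Megow and K. Schewior, "New results on online resource minimization," arXiv:1407.7998, 2014.

[5] L. Winschermann, A. Antoniadis, M. E. T. Gerards, G. Hoogsteen and J. Hurink, "Relating electric vehicle charging to speed scaling with job-specific speed limits," *Oper. Res.*, vol. 74, no. 3, pp. 1165–1186, 2026.

[6] Y. Wen, Z. Hu, S. You and X. Duan, "Aggregated feasible region of heterogeneous demand-side flexible resources, Part I: Theoretical derivation of the exact model," arXiv:2111.04963, 2021.

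[7] K. Mukhi, G. Loho and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

[8] F. Al Taha, T. Vincent and E. Bitar, "An efficient method for quantifying the aggregate flexibility of plug-in electric vehicle populations," arXiv:2207.07067, 2022.

[9] L. M. Goldschlager, R. A. Shaw and J. Staples, "The maximum flow problem is log space complete for P," *Theoret. Comput. Sci.*, vol. 21, pp. 105–111, 1982.

[10] T. Lengauer and K. W. Wagner, "The binary network flow problem is logspace complete for P," *Theoret. Comput. Sci.*, vol. 75, pp. 357–363, 1990.

[11] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Program.*, vol. 26, pp. 64–75, 1983.

[12] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, vol. 28, no. 4, pp. 1460–1509, 1999.

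[13] A. Gupta, R. Krishnaswamy and K. Pruhs, "Online primal-dual for non-linear optimization with applications to speed scaling," in *Proc. WAOA*, 2012.

[14] R. Greenlaw, H. J. Hoover and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford Univ. Press, 1995.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
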